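# Implicit Functions of Well-Conditioned Neural Networks of Bounded Depth Have Quasi-Polynomial Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We study the function φ defined by N(x, φ(x)) = 0, where N is a feedforward network with p outputs and L hidden layers, made of rectifiers or of analytic units such as tanh. We assume that, near the graph of φ, the network is Lipschitz and is bi-Lipschitz in its second argument, with condition number κ. Given one approximate value of φ, a randomized method computes any other value in time (size · κ)^{O(L log 2p)}. Here the size counts the inputs, the neurons, the digits of the weights and of the answer, and the inverse radius of the neighbourhood. A network of comparable size, but unbounded depth, approximates φ and its derivative (for rectifiers, the derivative outside a small set). The main step bounds, independently of the weights, the number of linear pieces of the inverse of a rectifier network along a randomly shifted segment. In this bound the order log p of the exponent is optimal, already with one hidden layer.*

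**Keywords**—Feedforward neural networks, Implicit function, Bi-Lipschitz maps, Continuation, Linear regions, Curse of dimensionality, Control.

## 1. INTRODUCTION

Cardaliaguet and Euvrard (1992) studied the construction of a controller in two stages. A network $N_f$ is first fitted to a process $f(x,y)$ and to its derivative. A second network $N_\phi$ is then trained to solve $N_f(x,y)=0$ for the command $y\in\mathbf R^p$. They proved that the scheme is sound when $\partial f/\partial y$ is invertible. Their result needs a dense set of examples and supposes that the second training succeeds. It leaves open how large $N_\phi$ must be, and whether the command can be computed without a search through $p$ dimensions.

Efficient methods are known under additional hypotheses:

- The map is a contractive perturbation of the identity (Behrmann et al., 2019), or the problem is monotone (Winston & Kolter, 2020).
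- The equation is a linear complementarity problem of a suitable class (Kojima et al., 1991).
- The Jacobian has a moderate Lipschitz constant. This is the setting of damped Newton methods, and of the factorization theorem of Bartlett, Evans, and Long (2018).

Good conditioning implies none of these. The Jacobian of a rectifier network is discontinuous, and smoothing can make it singular. Minimizing the residual as a general nonsmooth function meets the obstacles described by Kornowski and Shamir (2021).

The classical general method follows the preimage of a segment from one linear region to the next (Katzenelson, 1965; Eaves & Scarf, 1976). Paths of this kind can be exponentially long (Murty, 1978). Enumerating the regions of a network with $W$ neurons in $L$ layers costs $W^{O(Lp)}$, and a grid search costs $(C\kappa)^p$. We know of no earlier bound, under conditioning alone, that is not exponential in $p$.

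In this paper we show that the exponent $p$ can be replaced by a multiple of $1+\frac12+\dots+\frac1p$, provided the segment is shifted at random. The network itself is arbitrary. This distinguishes the result from the smoothed analysis of Spielman and Teng (2004), where the coefficients are perturbed, and from the region counts of Hanin and Rolnick (2019), which concern random networks and not their inverses.

Section 3 gives this bound and shows that the logarithmic exponent is necessary. Section 4 deduces an algorithm and a bound on the size of $N_\phi$. All proofs are in the appendix.

## 2. REGULAR NETWORKS: DEFINITIONS AND EXAMPLES

### 2.1. Definitions

A *network of depth $L$ and size $W$* has $W$ hidden neurons arranged in $L$ layers. The potential of a neuron is an affine function of the inputs and of the states of earlier layers. Its state is $\sigma$ of its potential. The outputs are affine in the inputs and the states. We consider two kinds of activation.

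- *Rectifiers:* $\sigma(t)=\max(t,0)$.
- *Analytic units:* $\sigma$ extends holomorphically to a region $|\mathrm{Im}\,\zeta|<c(1+|\mathrm{Re}\,\zeta|)$, on which $|\sigma(\zeta)|\le C(1+|\zeta|)$. We also require that $t$ digits of $\sigma$ at a $t$-digit point can be computed in time polynomial in $t$. Examples are tanh, the logistic function, arctan, erf and softplus.

In a rectifier network, the signs $(+,0,-)$ of the potentials divide the input space into relatively open convex polyhedra, called *faces*. The network is affine on each face. The faces of full dimension are the *cells*, and those of codimension one are the *walls*.

The Euclidean norm is written $|\cdot|$, and $k$-dimensional area is written $\mathcal H^k$.

DEFINITION. *A map $f$ from an open set $U\subset\mathbf R^p$ to $\mathbf R^p$ is $\kappa$-regular if*
$$|y-y'|/\kappa\le|f(y)-f(y')|\le|y-y'|\qquad(y,y'\in U).$$
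*Its inverse $f(U)\to U$ is denoted by $g$. A cube with sides parallel to the axes is admissible if the concentric closed cube of twice its side lies in $f(U)$.*

The upper constant 1 is a normalization of the outputs. If $U=\mathbf R^p$, then $f$ is onto and every cube is admissible.

For $C^1$ maps, regularity is a condition on the Jacobian. If $\|Df\|\le1$ and $\|Df^{-1}\|\le\kappa$ on a ball of radius $r$, then $f$ is $\kappa$-regular on the concentric ball of radius $r/\kappa$ (John, 1968). Thus $1/\kappa$ plays the part of the constant $A$ in Lemma 1 of Cardaliaguet and Euvrard.

### 2.2. Examples

1. *A fixed segment can be bad.* Let $f_1=y_1$ and $f_{k+1}=y_{k+1}-|y_k-2^{-k}|$. This network has one hidden layer, and $f/2$ is $2p$-regular. Along the segment $(t,0,\dots,0)$, $0\le t\le1$, the last coordinate of the inverse is a sawtooth with $2^{p-1}$ pieces, as in Telgarsky (2016).

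2. *Conditioning is needed.* Multiply the last $p-1$ outputs by $4^p$. The same oscillations now occur on every translate of that segment by an orthogonal vector of length at most one.

## 3. THE INVERSE OF A REGULAR NETWORK

We put
$$H_p=1+\frac12+\dots+\frac1p\le1+\ln p,\qquad Q(D)=\left(22\,p^4\kappa D\right)^{H_p}.$$

### 3.1. The Case of Rectifiers

THEOREM 1. *Let $f:\mathbf R^p\to\mathbf R^p$ be a rectifier network of depth $L$ and size $W$, with arbitrary real weights, which is $\kappa$-regular on $U$. Let $Z$ be the union of its walls, and let $D=(6W)^L$. For every admissible cube $C$ of side $s$,*
$$\mathcal H^{p-1}\big(f(Z\cap U)\cap C\big)\le Q(D)\,s^{p-1}.$$
*In particular, suppose that $U=\mathbf R^p$, that $v\in\mathbf R^p$, and that $z$ is uniform in a cube of side $s$. Then the path $t\mapsto g(z+tv)$, $0\le t\le1$, has at most $Q(D)|v|/s$ breakpoints on average.*

The idea of the proof is as follows. A regular map can multiply the area of a surface, relative to the volume around it, by a factor exponential in $p$. It cannot do so for most nearby translates of that surface, since their images must fit in a cube. But the area of the image changes under translation only where the surface crosses a wall. A large area in codimension $r$ therefore forces a larger one in codimension $r+1$. In codimension $p$ we are counting points, and their number is known.

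### 3.2. The Case of Rational Maps

Analytic units will be treated by means of the following version.

THEOREM 2. *Let $f$ be smooth and $\kappa$-regular on $U$. Suppose that each entry of $Df$ is a quotient of polynomials of degree at most $D$, where $D\ge1$, and that the denominators do not vanish on $U$. Let $Z$ be the zero set of a nonzero polynomial of degree at most $D$. For every admissible cube $C$ of side $s$,*
$$\mathcal H^{p-1}\big(f(Z\cap U)\cap C\big)\le Q(D)\,s^{p-1}.$$

### 3.3. Optimality of the Exponent

THEOREM 3. *Let $p\ge4$ and $m=\lfloor\log_2p\rfloor$. There is $c_p>0$ with the following property. For every large $N$, there exist*

- *a rectifier network with one hidden layer and at most $N$ neurons, which is $N$-regular on $\mathbf R^p$,*
- *a cube of side $s$ and a vector $v$ of length $2s$,*

*such that, for $z$ uniform in the cube, the path $t\mapsto g(z+tv)$, $0\le t\le1$, has at least $c_pN^{(m-1)/16}$ breakpoints on average.*

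Thus, when $p$ is fixed and $\kappa,W\le N\to\infty$, the worst case for one hidden layer grows like $N^{\Theta(\log p)}$. No polynomial in $p$, $\kappa$ and $W$ can replace $Q(D)$ in Theorem 1.

## 4. APPLICATION TO IMPLICIT FUNCTIONS

In this section the network is made of rectifiers or of analytic units. Its weights, and the other numerical data, are rational numbers with at most $B$ binary digits. Time is counted in bit operations, and the constant $C_0$ depends only on $\sigma$.

### 4.1. Solving One Equation

THEOREM 4. *Let $f:\mathbf R^p\to\mathbf R^p$ be a network of depth $L$ and size $W$ which is $\kappa$-regular on $U$. Suppose that we are given $\kappa$, a point $y_0\in U$ and a number $s>0$ such that*
$$f(y_0)\in[-s,s]^p,\qquad[-4s,4s]^p\subset f(U).$$
*Then a randomized algorithm finds the zero of $f$ in $U$ in expected time at most*
$$(2p\kappa WB)^{C_0L\log 2p}.$$
*The answer is exact for rectifiers, and within $2^{-B}$ for analytic units.*

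The algorithm draws independent points $z_j$, uniformly in $2^{-j}[-s,s]^p$, and follows the preimage of the polygon through $z_1,z_2,\dots$ For rectifiers it uses Katzenelson's pivoting. For analytic units it uses Newton steps with step halving.

### 4.2. The Implicit Function and Its Derivative

Fix a $C^\infty$ squashing function $S$, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. A $\Sigma\Pi$-network is built from affine maps, units $S$, and products of two states.

THEOREM 5. *Let $K=[0,1]^n$, and let $N_f:\mathbf R^{n+p}\to\mathbf R^p$ be a network of depth $L$ and size $W$. Let $\phi:K\to\mathbf R^p$ be continuous, with $N_f(x,\phi(x))=0$. Suppose that on the tube*
$$\{(x,y):x\in K,\ |y-\phi(x)|<r\},\qquad0<r\le1,$$
*the map $N_f$ is 1-Lipschitz and each map $N_f(x,\cdot)$ is $\kappa$-regular. Suppose that $\kappa$, $r$ and a point within $r/(10\kappa p)$ of $\phi(0)$ are given. Put*
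$$M=(2np\kappa WB/r)^{C_0L\log2p}.$$

*(i) At any $B$-digit point $x\in K$, the value $\phi(x)$ can be computed within $2^{-B}$ in expected time at most $M$.*

*(ii) There is a $\Sigma\Pi$-network $N_\phi$ with at most $M$ units such that $|N_\phi-\phi|\le2^{-B}$ on $K$. Moreover $\|DN_\phi-D\phi\|\le2^{-B}$ on all of $K$ for analytic units, and outside a set of measure $2^{-B}$ for rectifiers.*

Notes.

(a) If $\kappa$ and $1/r$ are polynomial in the length of the description of $N_f$, then $M$ is quasi-polynomial. This remains true when $L$ is polylogarithmic.

(b) The dimension $n$ of the state does not enter the exponent. The accuracy and the weights enter only through their numbers of digits.

(c) The depth of $N_\phi$ is not bounded.

## 5. CONCLUSION

For networks of bounded depth, a first-order condition near the solution is enough to remove the exponential dependence on the dimension from the implicit function theorem. This holds both for the time needed to find the command and for the size of a network that represents it.

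Two questions remain. Theorem 3 limits methods that visit every cell of a random path, but it does not exclude a polynomial algorithm of another kind. Also, we have assumed regularity and have not tried to certify it. The problem raised by Cardaliaguet and Euvrard of evaluating their constant $A$ from $N_f$ is not addressed here.

## APPENDIX

We shall use the following remark several times.

(R) If $y\in U$ and the closed ball of radius $|u|$ about $f(y)$ lies in $f(U)$, then the segment $[y,y+u]$ lies in $U$.

Indeed, as long as the segment is in $U$, it stays in the image of that ball under $g$, which is a compact subset of $U$.

### A.1. Theorems 1 and 2

Replacing $f$ by $f(s\,\cdot)/s$, we may suppose that $s=1$. For $1\le r\le p$, let $C_r$ be the closed cube concentric with $C$ of side $1+r/p^2$. It lies in $f(U)$, and its volume is at most $e$.

A *test set of codimension $r$* is defined as follows.

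- For rectifiers, choose $u_1,\dots,u_r\in\mathbf R^p$. The signs of all the potentials at the points $y-u_1,\dots,y-u_r$ divide $\mathbf R^p$ into relatively open convex faces. The test set is the union of those of dimension $p-r$.
- For rational maps, choose $r$ polynomials of degree at most $D$. The test set consists of their common zeros at which their gradients are independent.

Translates of test sets are test sets. Put
$$m_r=\sup_\Sigma\ \mathcal H^{p-r}\big(f(\Sigma\cap U)\cap C_r\big),$$
where $\Sigma$ runs over the test sets of codimension $r$. The first lemma is the usual bound of area by degree (see Yomdin & Comte, 2004).

LEMMA 1. *A test set of codimension $r$ meets an affine $r$-plane transversally in at most $D^r$ points. Its area in a cube of side $\rho$ is at most $(pD)^r\rho^{p-r}$. Also $m_p\le D^p$.*

*Proof.* For rational maps, the first assertion is Bézout's inequality.

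For rectifiers, recall that $k$ affine functions on $\mathbf R^r$ have at most $\sum_{i\le r}2^i\binom ki$ sign patterns. If $k\le rW$, this is at most $(2eW)^r\le(6W)^r$. Once the signs of the earlier layers are fixed, the potentials of the next layer are affine. So at most $(6W)^{Lr}$ patterns occur on the plane. Each transversal face contributes at most one point.

The area is at most the sum of the areas, counted with multiplicity, of the projections on the $\binom pr\le p^r$ coordinate planes of dimension $p-r$. This gives the second assertion. The third is the case $r=p$ of the first. ∎

LEMMA 2. *If $1\le r<p$ and $0<\rho\le1/(2p^{5/2})$, then*
$$m_r\le e\left(\frac{p\kappa D}{\rho}\right)^r+2p^2\rho\,m_{r+1}.$$

*Proof.* Let $k=p-r$. Fix a test set $\Sigma$ and put $\Sigma'=\Sigma\cap g(C_r)$. For a subspace $T$, let $J_T(y)$ be the factor by which $f$, restricted to $y+T$, multiplies area at $y$. Write $T(y)$ for the tangent space of $\Sigma$. For $u\in[0,\rho]^p$, define
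$$I(u)=\int_{\Sigma'}J_{T(y)}(y+u)\,d\mathcal H^k(y).$$
Since $|u|\le1/(2p^2)$, remark (R) gives $\Sigma'+tu\subset g(C_{r+1})$ for $0\le t\le1$. As $f$ is injective, $I(u)$ is the area of $f(\Sigma'+u)$. We must bound $I(0)$.

*i. The mean of $I$.* The singular values of $Df$ lie in $[1/\kappa,1]$. Hence $J_T\le\kappa^r|\det Df|$ for every $T$ of dimension $k$, wherever $f$ is differentiable in $U$. By Fubini's theorem and Lemma 1,
$$\rho^{-p}\int_{[0,\rho]^p}I(u)\,du\le\kappa^r\rho^{-p}\int_{g(C_{r+1})}|\det Df(w)|\ \mathcal H^k\big(\Sigma\cap(w-[0,\rho]^p)\big)\,dw\le e\left(\frac{p\kappa D}\rho\right)^r.$$
It is therefore enough to prove that, for almost every $u$,
$$|I(u)-I(0)|\le2p^2\rho\,m_{r+1}.\tag{1}$$

We use one fact of linear algebra. Suppose that $T=T'\oplus\mathbf R\tau$, where $\tau$ is a unit vector orthogonal to $T'$. If two linear maps $A^+$ and $A^-$ agree on $T'$, then
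$$|J_T(A^+)-J_T(A^-)|\le J_{T'}(A^+)\,|(A^+-A^-)\tau|.\tag{2}$$
This holds because $J_T(A)$ is the norm of the exterior product of $A\tau$ with the images of an orthonormal basis of $T'$.

*ii. Proof of (1) for rational maps.* Put $\psi_{ij}=\partial f_i/\partial y_j$. By the symmetry of second derivatives,
$$\frac d{dt}Df(y+tu)=\sum_{i,j}u_j\,e_i\otimes d\psi_{ij}(y+tu).$$
Each term has rank at most one. Let $T_{ij}=T\cap\ker d\psi_{ij}$. The infinitesimal form of (2) gives
$$\Big|\frac d{dt}J_T(y+tu)\Big|\le\rho\sum_{i,j}|\nabla_T\psi_{ij}|\,J_{T_{ij}}.$$
Integrate one term of the sum over $\Sigma'+tu$ and apply the coarea formula. Since $|\psi_{ij}|\le1$, we obtain
$$\int_{-1}^1\mathcal H^{k-1}\Big(f\big(\{w\in\Sigma'+tu:\ \psi_{ij}(w)=c,\ \nabla_T\psi_{ij}(w)\ne0\}\big)\Big)\,dc.$$
The set in braces lies in $g(C_{r+1})$ and in a test set of codimension $r+1$. So the integral is at most $2m_{r+1}$. Summing over $i,j$ and integrating in $t$ gives (1).

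*iii. Proof of (1) for rectifiers.* Let $P$ be a face of $\Sigma$, with direction space $T$. For almost every $u$ we have $u\notin T$. The faces of the network cut the $(k+1)$-dimensional space $\mathrm{aff}(P)+\mathbf Ru$ into convex pieces, on each of which $f$ is affine.

For almost every $y\in P$, the segment $[y,y+u]$ avoids the pieces of dimension less than $k$ and crosses those of dimension $k$ transversally. The function $t\mapsto J_T(y+tu)$ is constant between crossings.

Consider a crossing of a $k$-dimensional piece $G$. By continuity, the differentials $A^\pm$ of $f$ on its two sides agree along $G$. If $G$ is parallel to $T$, then $J_T$ does not jump. This also settles the endpoints $t=0$ and $t=1$, since for almost every $y$ no other $k$-dimensional piece is met there.

Otherwise, $G$ has an equation $t=\theta\,\tau\cdot y+\text{const}$, where $\theta\ne0$ and $\tau$ is a unit vector of $T$. The maps $A^\pm$ agree on $T'=T\cap\tau^\perp$ and on the vector $\tau+\theta u$. Therefore
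$$|(A^+-A^-)\tau|=|\theta|\,|(A^+-A^-)u|\le2|\theta||u|.$$
By (2), the jump is at most $2|u||\theta|J_{T'}$.

Integrate this bound over the points $y\in P\cap\Sigma'$ whose segment crosses $G$. Taking the crossing time $t$ as a variable in place of $\tau\cdot y$ cancels the factor $|\theta|$, and we obtain
$$2|u|\int_0^1\mathcal H^{k-1}\Big(f\big(G\cap((P\cap\Sigma')+tu)\big)\Big)\,dt.$$
For fixed $t$, the nonempty sets $G\cap(P+tu)$ are distinct faces of dimension $k-1$ for the $r+1$ translations $u_1+tu,\dots,u_r+tu,0$. The sum over $P$ and $G$ is therefore at most $2|u|m_{r+1}$. This implies (1). ∎

*Proof of Theorems 1 and 2.* Put $a=2ep\kappa D$ and $b=22p^4\kappa D$. Then $b\ge4p^2a$ and $b\ge2p^{5/2}a$. Define
$$X_p=b,\qquad X_r=b^{1/(r+1)}X_{r+1}.$$
We show by downward induction that $m_r\le X_r^r$. For $r=p$ this follows from Lemma 1. For $r<p$, the value $\rho=a/X_r$ is allowed in Lemma 2. Since $X_{r+1}^{r+1}=X_r^{r+1}/b$, it gives
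$$m_r\le\frac12X_r^r+\frac{2p^2a}{b}X_r^r\le X_r^r.$$
Thus $m_1\le X_1=b^{H_p}=Q(D)$.

In Theorem 1, the set $Z$ is a test set. In Theorem 2, replace the polynomial by its square-free part. Then $Z$ is a test set up to a set of dimension at most $p-2$. This proves both area bounds.

Finally, breakpoints of $g(z+tv)$ almost surely occur only where $z+tv\in f(Z)$. Let $\nu$ be the unit normal to $f(Z)$. By the area formula, the mean number of such times is
$$s^{-p}\int_0^1\int_{f(Z)\cap(C+tv)}|v\cdot\nu|\,d\mathcal H^{p-1}\,dt\le Q(D)|v|/s.\qquad∎$$

### A.2. Theorem 3

For a real function $F$ on $\mathbf R^r$, let $\|F\|_*$ be the infimum of the total masses of the signed measures $\mu$ on $S^{r-1}\times\mathbf R$ such that, almost everywhere,
$$\nabla F(y)=\int\theta\,\mathrm{sign}(\theta\cdot y-t)\,d\mu(\theta,t).$$
This quantity is unchanged by $F\mapsto\delta F(\cdot/\delta)$. It does not increase under composition with a linear map of norm at most one. Norms of this kind are studied by Ongie et al. (2020).

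LEMMA 3. *If $F$ is smooth and supported in $[-1,1]^r$, then $\|F\|_*\le C(r)\int(1+|\xi|)^2|\hat F(\xi)|\,d\xi$.*

*Proof.* Fourier inversion in polar coordinates gives $F(y)=\int_{S^{r-1}}F_\theta(\theta\cdot y)\,d\theta$, where
$$F_\theta(t)=c\int_{\mathbf R}\hat F(\rho\theta)|\rho|^{r-1}e^{i\rho t}d\rho.$$
Bounding $(1+t^2)|F_\theta''(t)|$ by integration by parts, we get
$$\|F_\theta''\|_{L^1}\le C\int\big|(1-\partial_\rho^2)\big(|\rho|^{r+1}\hat F(\rho\theta)\big)\big|\,d\rho.$$
Since $F_\theta'$ vanishes at infinity, $F_\theta'=\frac12\,\mathrm{sign}*F_\theta''$. We may therefore take $d\mu=\frac12F_\theta''(t)\,dt\,d\theta$. Its mass is at most $C\sum_{|\alpha|\le2}\int(1+|\xi|)^2|\partial^\alpha\hat F|$.

The derivatives can be removed at the cost of a constant. Indeed, $F$ equals its product with a fixed smooth cutoff, so $\hat F$ equals its convolution with a fixed Schwartz function. ∎

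*Proof of Theorem 3.* By adding coordinates on which the map is the identity, we may suppose that $p=2^m$. Let $\Lambda$ be large and put $\delta_j=\Lambda^{-j}$. Constants with the index $p$ depend only on $p$.

*i. A map of the plane.* Let $\chi:\mathbf R\to[0,1]$ be smooth, supported in $[-1,1]$, and equal to 1 on $[-\frac12,\frac12]$. Let $h$ be smooth and $2\pi$-periodic, with $h'=1$ near 0 and $h'(y)\cos y\ge|h'(y)|/2$ everywhere. Put $\omega=\chi(2x/\Lambda)\chi(2y/\Lambda)$. For a small absolute constant $\varepsilon$, define $G(x,y)=(a,b)$ by
$$a=x+\varepsilon\Lambda\,\omega\,h(y),\qquad b=y-\varepsilon\,\chi(x/\Lambda)\chi(y/\Lambda)\cos y\,\tanh x.$$
The cutoff in $b$ equals 1 on the support of $\omega$. Differentiation gives
$$a_x,\ b_y=1+O(\varepsilon),\qquad b_x=O(\varepsilon),\qquad a_y=\varepsilon\Lambda\omega h'(y)+O(\varepsilon),$$
$$\det DG=1+O(\varepsilon)+\varepsilon^2\Lambda\,\omega\,h'(y)\cos y\,\tanh'x\ \ge\ \tfrac12.$$
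The map $G$ is the identity outside $[-\Lambda,\Lambda]^2$, so it is a diffeomorphism. These formulas give three properties.

- (G1) $\|DG\|\le C\Lambda$, $\|DG^{-1}\|\le C\Lambda$, and $|\partial_xG|\le C$.
- (G2) Where $|x|\le1$, the gradient of $x$ as a function of $(a,b)$ is bounded by $C$. This gradient is $(b_y,-a_y)/\det DG$.
- (G3) If $|x|\le1$, $|y|\le\Lambda/4$ and $h'(y)=1$, then $\det DG\ge c\Lambda$ and $|a|,|b|\le\Lambda$.

*ii. A tree of such maps.* Take a complete binary tree with $2^{m-j}$ nodes at level $j$, for $1\le j\le m$. Each node owns one input coordinate $y$ and receives a number $x$, which we call its carry. The carry of the root is one more input coordinate, $y_0$.

A node of level $j$ computes $\delta_jG(x/\delta_j,y/\delta_j)$. The two results are the carries of its children, or are outputs if $j=1$. This defines a diffeomorphism $F$ of $\mathbf R^p$. By (G1), $\|DF\|\le C_p\Lambda$.

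An entry of $DF^{-1}$ is a product of derivatives along a path from an output towards the root. As long as the carries satisfy $|x|\le\delta_j$, all the factors except the last are bounded, by (G2).

Suppose that some carry of level $j$ exceeds $\delta_j$ in absolute value. The first such node contributes at most $C\Lambda$. The output pair of its parent lies outside $[-\delta_j,\delta_j]^2$, so the parent acts locally as the identity. It either takes this value as its own coordinate, or passes it on as a carry that is again too large. The product of the remaining factors is thus 0 or 1.

In all cases at most one factor is large. Hence $\|DF^{-1}\|\le C_p\Lambda$.

Let $V$ be the set of inputs such that $|y_0|\le\delta_m$ and such that, at each node of level $j$, we have $|y|\le\delta_{j-1}/4$ and $h'(y/\delta_j)=1$. By induction from the root, (G3) applies at every node. So $F(V)\subset[-1,1]^p$, and
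$$\mathrm{vol}\,F(V)\ge c_p\,\delta_m\prod_{j=1}^m(\Lambda\delta_{j-1})^{2^{m-j}}=c_p,\tag{3}$$
because $\sum_j(2-j)2^{m-j}=m$.

*iii. Each component of $F-\mathrm{id}$ has norm $\|\cdot\|_*$ at most $C_p\Lambda^6$.* Here the outputs are numbered so that the linear part of $F$ is the identity.

Fix an output, and let $y_1,\dots,y_m$ be the coordinates owned by the nodes above it. For $I\subset\{1,\dots,m\}$, let $F_I$ be the value of this output when the nonlinear terms are kept only at the levels in $I$. Put
$$\Delta_I=\sum_{J\subset I}(-1)^{|I\setminus J|}F_J.$$
The output equals $\sum_I\Delta_I$, and $\Delta_\emptyset$ is its linear part.

Let $I\ne\emptyset$ and $k=\max I$. The carry at level $k$ is then an input coordinate $y'$. Put $s_0=y'/\delta_{k-1}$, and $s_j=y_j/\delta_{j-1}$ for $j\in I$.

If the path uses the output $b$ at some level $j<k$ outside $I$, then level $k$ has no influence, and $\Delta_I=0$. Otherwise $\Delta_I$ depends only on $s=(s_0,(s_j)_{j\in I})$. It vanishes when one of these variables is outside $[-1,1]$, since one of the nonlinear terms is then zero.

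Write $\lambda=1/\Lambda$ and $\theta_j=\Lambda s_j$. Let $X_j$ be the carry at level $j$ divided by $\delta_j$, so that $X_0$ is the output. At a level where the nonlinear term is kept, $X_{j-1}$ is one of
$$\lambda X_j+\varepsilon\chi(2\lambda X_j)\chi(2s_j)h(\theta_j),\qquad s_j-\varepsilon\lambda\chi(\lambda X_j)\chi(s_j)\cos\theta_j\tanh X_j.$$
At level $k$ we have $\lambda X_k=s_0$ and $\tanh X_k=\tanh\Lambda s_0$. At each lower level, $\partial X_{j-1}/\partial X_j$ is $\lambda$ times a smooth function of $(X_j,s_j,\theta_j,\lambda)$. Pair the terms $J$ and $J\cup\{k\}$ in $\Delta_I$ and apply the fundamental theorem of calculus. This gives
$$\Delta_I=\delta_{k-1}\,\Phi\big(s,\ (\Lambda s_j)_{j\in I},\ \tanh\Lambda s_0,\ \lambda\big),$$
where $\Phi$ is smooth, independent of $\Lambda$, and periodic in its second group of variables. After multiplication by a cutoff, we may take $\Phi$ compactly supported in $s$.

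Expand $\Phi$ in a Fourier series in the periodic variables:
$$\Delta_I/\delta_{k-1}=\sum_{l\in\mathbf Z^I}\Phi_l(s,\tanh\Lambda s_0,\lambda)\,e^{i\Lambda l\cdot s}.$$
Integrate by parts four times in each variable $s_j$. Only the derivatives in $s_0$ produce powers of $\Lambda$. The Fourier transform of the $l$-th coefficient is therefore at most $\gamma_l\Lambda^4\prod_j(1+|\xi_j|)^{-4}$, where $\gamma_l$ is independent of $\Lambda$ and decreases faster than any power of $|l|$.

The frequency shift by $\Lambda l$ costs a factor $(1+\Lambda|l|)^2$ in Lemma 3. So $\Delta_I/\delta_{k-1}$ has norm at most $C_p\Lambda^6$ as a function of $s$. The map from the inputs to $\delta_{k-1}s$ has norm at most one. Hence $\|\Delta_I\|_*\le C_p\Lambda^6$.

*iv. The network.* We use the sampling argument of Barron (1992). For each component, draw $\lceil\Lambda^{15}\rceil$ points $(\theta,t)$ from the normalized variation of a representing measure. Form the corresponding signed average of the functions $|\theta\cdot y-t|$, multiplied by the total mass.

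By the theorem of Vapnik and Chervonenkis (1971), some draw approximates the gradient within $C_p\Lambda^{6-15/2}\sqrt{\log\Lambda}=o(1/\Lambda)$, uniformly almost everywhere on $\mathbf R^p$. We obtain a network $f$ with one hidden layer and at most $\Lambda^{16}$ rectifiers, such that $f(0)=F(0)$ and $f-F$ has Lipschitz constant $o(1/\Lambda)$.

It follows that $f$ and its inverse are $C_p\Lambda$-Lipschitz, that $|\det Df|\ge\frac12|\det DF|$, and that $f(V)\subset[-2,2]^p$. By (3), $\mathrm{vol}\,f(V)\ge c_p$.

Let $\psi$ be the coordinate $y_0$ of $f^{-1}$. Then $|\psi|\le\delta_m$ on $f(V)$, while $|\nabla\psi|\ge c_p/\Lambda$ almost everywhere. So, for some index $i$, we have $|\partial_i\psi|\ge c_p/\Lambda$ on a subset of $f(V)$ of volume at least $c_p$.

On a line parallel to $e_i$, each linear piece of $\psi$ meets this subset in length at most $C_p\Lambda\delta_m$. By Fubini's theorem, the segments crossing $[-2,2]^p$ in this direction carry at least $c_p\Lambda^{m-1}$ pieces on average.

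Take $\Lambda=N^{1/16}$, the cube $[-2,2]^p-4e_i$, and $v=8e_i$. Dividing $f$, the cube and $v$ by the Lipschitz constant of $f$ completes the proof. ∎

### A.3. Theorems 4 and 5

For analytic units we need two more lemmas. The first estimates the measure of a tube. Unlike the estimates of Lezeau and Lotz (2026), it concerns the law of $g(z)$, whose density can vary by a factor $\kappa^p$.

LEMMA 4. *In the setting of Theorem 2, let $z$ be uniform in $C$. For all $\rho>0$,*
$$\Pr\big(\mathrm{dist}(g(z),Z)\le\rho\big)\le96\,p^{3/2}D^3Q(D)\,\rho/s.$$

*Proof.* Fix a vector $u$. Apply the area formula to $(w,t)\mapsto f(w-tu)$, where $w\in Z$ and $0\le t\le1$, and apply Theorem 2 to each set $Z-tu$. This gives
$$\Pr\big([g(z),g(z)+u]\text{ meets }Z\big)\le Q(D)|u|/s.\tag{4}$$

Next, let $R$ be a nonzero polynomial of degree at most $D$, and let $\eta>0$. On a line parallel to $e_i$, a point where $|R|<\eta|\partial_iR|$ is within $D\eta$ of a complex root. Such points fill a length at most $2D^2\eta$. So the segment of length $3D^2\eta$ issued from one of them meets one of the two hypersurfaces $R=\pm\eta\,\partial_iR$. By (4),
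$$\Pr\big(|R|<\eta|\partial_iR|\text{ at }g(z)\big)\le6D^2\eta\,Q(D)/s.\tag{5}$$

Now let $Z=\{P=0\}$, and let $N_k(y)$ be the Hilbert–Schmidt norm of $D^kP(y)/k!$. Suppose that $0<\mathrm{dist}(y,Z)\le\rho$. Taylor's formula gives $0<N_0\le\sum_{k\ge1}N_k\rho^k$. Hence $N_{k+1}>N_k/(2\rho)$ for some $k<D$.

Let $R_k$ be the scalar product of $D^kP/k!$ with a standard Gaussian tensor. Then $R_k(y)$ has standard deviation $N_k$. For some $i$, the variable $\partial_iR_k(y)$ has standard deviation at least $N_{k+1}/\sqrt p$. With probability more than $\frac12$, the first is at most twice its standard deviation in absolute value and the second exceeds half of its own. In that case $|R_k|<8\sqrt p\,\rho\,|\partial_iR_k|$ at $y$.

Apply (5) with $\eta=8\sqrt p\,\rho$, average over the tensor, and sum over $k$ and $i$. ∎

The second lemma is a standard estimate in the manner of Newman (1964).

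LEMMA 5. *Let $\sigma$ be an analytic unit, $R\ge2$ and $0<\varepsilon<\frac12$. There is a real rational function of degree $O(\log^2(R/\varepsilon))$ within $\varepsilon$ of $\sigma$ in $C^1([-R,R])$.*

*Proof.* Write Cauchy's formula on the boundary of the region
$$|\mathrm{Re}\,\zeta|\le2R,\qquad|\mathrm{Im}\,\zeta|\le\tfrac c2(1+|\mathrm{Re}\,\zeta|).$$
A point $\zeta$ of this contour is at distance at least $c'(1+|\zeta|)$ from $[-R,R]$. So the contour splits into $O(\log R)$ arcs, each shorter than half its distance from $[-R,R]$.

On an arc containing $\zeta_0$, the series $1/(\zeta-t)=\sum_j(\zeta_0-\zeta)^j/(\zeta_0-t)^{j+1}$ converges geometrically, and so does its derivative in $t$. Keep $O(\log(R/\varepsilon))$ terms on each arc, and take the real part. ∎

*Proof of Theorem 4.* Below, "poly" denotes a suitable polynomial in $p$, $W$, $B$ and $\log\kappa$. We may replace $U$ by its intersection with the open ball of radius $6\kappa\sqrt p\,s$ about $y_0$.

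Let $z_0\in[-2s,2s]^p$ be the image of the starting point. Let $z_1,\dots,z_J$ be as in Section 4.1, with $J=\text{poly}$. Consider the point $(1-t)z_j+tz_{j+1}$.

- If $j\ge1$, condition on $z_{j+1}$ when $t\le\frac12$, and on $z_j$ otherwise. The point is then uniform in a cube, and the length of the segment is at most $3\sqrt p$ times the side of this cube.
- If $j=0$, condition on $z_0$. The same holds with the factor $3\sqrt p/t$.

The doubles of all these cubes lie in $[-2s,2s]^p$, so the cubes are admissible.

*i. Rectifiers.* The boundaries of the cells lie in at most $W3^W$ hyperplanes. Replace $y_0$ by a random rational point within distance $s$. This point is in $U$ by (R). With probability at least $0.9$, it is at distance at least $2^{-\text{poly}}$ from all these hyperplanes. The lifted path then meets no wall for $t\le2^{-\text{poly}}$ on the first segment.

By the area formula and Theorem 1, the mean rate of wall crossings is at most $3\sqrt p\,Q(D)/t$ on the first segment, and at most $3\sqrt p\,Q(D)$ on the others. The mean total is at most $\text{poly}\cdot Q(D)$.

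Almost surely, each crossing is transversal and lies on only one of the hyperplanes. Within a cell, the path and its exit point are found by linear algebra. The next cell is found by evaluating the signs of the potentials at an infinitesimal distance beyond the exit point. Each step is computed from the weights, the sign pattern and the pair $z_j,z_{j+1}$, so it costs poly bit operations.

The points $z_j$ can be rounded to poly digits. Indeed, the sequence of crossings on a segment depends only on the order in which the segment meets the hyperplanes bounding the images of the cells. This order is determined by the signs of $2^{\text{poly}}$ polynomials of degree at most two in the endpoints. With a grid of mesh $2^{-\text{poly}}$, rounding changes none of these signs with probability at least $0.9$.

We restart the algorithm if it cannot continue, or if it exceeds ten times the bound on the mean number of crossings. Each run succeeds with probability at least $\frac12$. A completed run is correct, because a continuous lift of the polygon starting in $U$ is unique.

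The zero of $f$ solves a nonsingular linear system with poly digits. It is therefore recovered exactly from $g(z_J)$ by continued fractions.

*ii. Analytic units.* Call $y$ *$\rho$-good* if $Df$ varies by at most $1/(2\kappa)$ on the ball of radius $\rho$ about $y$. By Cauchy's estimates, $\sigma'$ and $\sigma''$ are bounded on $\mathbf R$. So $\|D^2f\|\le2^{\text{poly}}$, and every point is $2^{-\text{poly}}$-good.

Divide each segment of the polygon into dyadic pieces $[z,z']$ of length at most $s/(4\kappa)$. Given an approximation $\hat y$ of $g(z)$, iterate
$$y\longleftarrow y-Df(\hat y)^{-1}(f(y)-z')$$
poly times, starting from $\hat y$. Accept the result if the iterates stay within $3\kappa|z'-z|$ of $\hat y$ and the final residual is at most $2^{-\text{poly}}$. Otherwise bisect the piece.

An accepted point lies in $U$ by (R), so it approximates $g(z')$. If $g(z)$ is $4\kappa|z'-z|$-good, the iteration contracts by a factor $\frac12$ and is accepted. So there are at most poly generations of bisection. All lengths tested are at least $2^{-\text{poly}}$ if we treat shorter segments by a single iteration of this kind with a fixed radius $2^{-\text{poly}}$, which always succeeds. The margins in the test then absorb the rounding of the $z_j$, and of the arithmetic, to poly digits.

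It remains to count the rejections. Replace $\sigma$ by the rational function of Lemma 5, with $R$ and $1/\varepsilon$ equal to $2^{\text{poly}}$. The resulting map $\tilde f$ is within $2^{-\text{poly}}$ of $f$, in the $C^1$ norm, on a ball containing all the points considered. Each layer multiplies the degree of a common rational representation of the states by at most $1+W\cdot\text{poly}$. Hence the entries of $D\tilde f$ have degree $D\le\text{poly}^L$.

The map $\tilde f/2$ is $4\kappa$-regular on $U$. Also $\tilde f(U)$ contains every $w\in[-3s,3s]^p$, by Brouwer's theorem applied to $z\mapsto w-(\tilde f-f)(g(z))$ on $[-4s,4s]^p$. The inverse of $\tilde f$ is within $2^{-\text{poly}}$ of $g$ there.

Apply Lemma 4 to $\tilde f/2$ and to the hypersurfaces
$$\partial_j\tilde f_i=l/(4p\kappa),\qquad l\in\mathbf Z,\quad|l|\le8p\kappa,$$
omitting the entries that are constant. On a ball which is centred in $U$ and avoids them all, $D\tilde f$ varies by at most $1/(4\kappa)$. So, if $z$ is uniform in one of our cubes, of side $s'$,
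$$\Pr\big(g(z)\text{ is not }\rho\text{-good}\big)\le Q'\rho/s',\qquad Q'=(2p\kappa WB)^{O(L\log2p)}.$$
(For $\rho\le2^{-\text{poly}}$ the probability is zero, so the error between the two inverses does not matter.)

A segment has $2^i$ pieces of generation $i$. Each is rejected with probability at most $12\kappa\sqrt p\,Q'2^{-i}$. On the first segment this bound is divided by $t$, and the piece starting at $t=0$ is counted separately; this costs a factor $O(i+1)$. Summing over generations and segments, the mean number of rejections is at most $\text{poly}\cdot\kappa Q'$. The final point is within $2^{-B}$ of $g(0)$. ∎

*Proof of Theorem 5.* (i) If $x'$ is close to $x$, then
$$|\phi(x)-\phi(x')|\le\kappa|N_f(x,\phi(x'))|\le\kappa|x-x'|.$$
Since $K$ is convex, $\phi$ is $\kappa$-Lipschitz.

Put $s=r/(5\kappa p)$. By invariance of domain, the image under $N_f(x,\cdot)$ of the ball of radius $r$ about $\phi(x)$ contains the open ball of radius $r/\kappa$ about 0. It therefore contains $[-4s,4s]^p$. So Theorem 4 applies from any point within $s$ of $\phi(x)$.

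Go from 0 to $x$ in steps of length at most $s/(2\kappa)$. Solve each intermediate equation within $s/2$, and the last one within $2^{-B}$.

(ii) Here "poly" may also depend on $n$ and $\log(1/r)$. Let $h=2^{-\text{poly}}$ and $\eta=h/(5(n+1))$. Consider the $n+1$ cubic grids of mesh $h$ shifted by $5j\eta(1,\dots,1)$, for $0\le j\le n$. To each box of a grid, intersected with $K$, attach the affine function that interpolates $\phi$ at one vertex and its $n$ neighbours.

By (i), the coefficients of this function can be computed to poly digits from the binary address of the box. There are only $2^{\text{poly}}$ addresses. After poly repetitions, one choice of the random bits works for all of them (Adleman, 1978). We obtain a Boolean circuit of size polynomial in the running time. Its gates are realized exactly by units $S$.

The address of $x$ in grid $j$ is found by binary search in each coordinate. Each comparison has an argument $t$, equal to $x_i$ minus an affine function of the earlier bits, and produces the bit $S(\frac12+t/\eta)$. Let $\omega_j(x)$ be the product, over all the comparisons, of
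$$S(t/\eta-1)+S(-t/\eta-1).$$
Near the support of $\omega_j$, all the bits are exact and locally constant. There the network computes the affine function $T_j(x)$ attached to the box of $x$, and $|\nabla\omega_j|\le\text{poly}/h$.

Each coordinate of $x$ is within $2\eta$ of at most one of the $n+1$ grids. So $\omega_j(x)=1$ for some $j$. The weights in
$$N_\phi=\sum_{j=0}^n\Big(\omega_j\prod_{i<j}(1-\omega_i)\Big)T_j$$
therefore form a partition of unity on $K$. Since $\phi$ is Lipschitz, $|N_\phi-\phi|\le2^{-B}$ for a suitable $h$.

For analytic units, differentiating the equation twice gives $\|D^2\phi\|\le2^{\text{poly}}$. So $T_j-\phi$ is $O(2^{\text{poly}}h^2)$ on the support of $\omega_j$, and its derivative is $O(2^{\text{poly}}h)$, with constants independent of $h$. Hence $\|DN_\phi-D\phi\|\le2^{-B}$ for a suitable $h$.

For rectifiers, $\phi$ is a continuous selection among at most $3^W$ affine maps. It is therefore locally affine outside at most $9^W$ hyperplanes. At distance more than $2\sqrt n\,h$ from these hyperplanes, each $T_j$ agrees with $\phi$ on the support of $\omega_j$, up to a rounding error which we take much smaller than $h$. The remaining points have measure at most $2^{-B}$ for a suitable $h$. ∎
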